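\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lah}{\hat\lambda}

\begin{document}

\title{An elementary proof of unified dominance in covariance estimation with the Stein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of a normal covariance matrix is studied under a Stein-type loss, with no restriction on the relative sizes of the dimension, the rank and the sample.
Tsukuma (2016) showed that an orthogonally invariant estimator dominates the James and Stein type estimator, which in turn dominates the best multiple of the Wishart matrix.
His proof depends on the Stein--Haff identity in its nonsingular and singular versions.
The same result is obtained here by comparing a leading singular subspace of the data with two other subspaces.
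The argument needs no density, Jacobian or integration by parts, and it has no case distinction.
The accompanying results on an empirical Bayes estimator are also recovered, using a one-dimensional monotonicity argument.

\medskip\noindent
{\it AMS 2020 subject classifications:} Primary 62H12; secondary 62C15, 62C12.

\smallskip\noindent
{\it Key words and phrases:} Empirical Bayes estimator, inadmissibility, Ky Fan's maximum principle, leave-one-out argument, singular Wishart distribution.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the unified dominance theorem of Tsukuma (2016).
The setting is the following.
We observe the $p\times n$ matrix
\begin{equation}\label{eqn:model}
X=BZ,
\end{equation}
where $B$ is an unknown $p\times r$ matrix of known rank $r$, and the entries of the $r\times n$ matrix $Z$ are independent standard normal variables.
Put
\[
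\Sigma=BB^t,\qquad S=XX^t,\qquad q=\min(n,r),\qquad m=\max(n,r).
\]
A positive semi-definite estimate $\delta$ of $\Sigma$ for which $\Sigma^+\delta$ has rank $s$ incurs the loss
\begin{equation}\label{eqn:loss}
L_s(\delta,\Sigma)=\tr\Sigma^+\delta-\log\pi(\Sigma^+\delta)-s .
\end{equation}
Here $\Sigma^+$ is the Moore--Penrose inverse and $\pi$ denotes the product of the positive eigenvalues.
For $s=r=p$ this is the usual Stein loss.
The risk is $R_s(\delta,\Sigma)=E[L_s(\delta,\Sigma)]$.

Let $S=TT^t$ be the Cholesky decomposition, with $T$ of size $p\times q$.
Let $S=HLH^t$, where $H^tH=I_q$ and $L=\diag(\ell_1,\ldots,\ell_q)$ with $\ell_1>\cdots>\ell_q>0$.
Set $e_i=n+r-2i+1$ and $D^{JS}=\diag(1/e_1,\ldots,1/e_q)$, and define
\[
\delta^{BC}=S/m,\qquad \delta^{JS}=TD^{JS}T^t,\qquad \delta^{ST}=HLD^{JS}H^t .
\]
The theorem states that, for every ordering of $n$, $p$ and $r$ with $q\geq2$ and for every $\Sigma$,
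\begin{equation}\label{eqn:main}
R_q(\delta^{ST},\Sigma)<R_q(\delta^{JS},\Sigma)<R_q(\delta^{BC},\Sigma),
\end{equation}
and that $\delta^{BC}$ and $\delta^{JS}$ are optimal in their respective classes.
For $q=1$ the three estimators coincide.
These are Propositions 2.1--2.3 of Tsukuma (2016), whose numbering we take from the arXiv version of June 2015.

For $n\geq p=r$, the second inequality in (\ref{eqn:main}) is due to James and Stein (1961), and the first to Stein (1977) and Dey and Srinivasan (1985).
The first is the harder one.
All proofs of it known to us use the unbiased risk estimate given by the Stein--Haff identity (Stein, 1977; Haff, 1979).
Tsukuma (2016) takes this identity from Sheena (1995) when $n\geq r$ and from Kubokawa and Srivastava (2008) when $n<r$, and the later unified treatment of Haddouche and Lu (2022) builds on his version.
The deduction from the identity is short, but the identity itself requires either derivatives of eigenvectors or the joint density of eigenvalues and eigenvectors.
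It also requires an integration by parts, which must be justified near the set where eigenvalues coincide.
Takemura (1984) avoided this calculus by averaging $\delta^{JS}$ over the orthogonal group, but that produces a different estimator.

Section \ref{sec:unified} contains the whole proof of the theorem.
The new step is the proof of Lemma \ref{lem:key}.
It uses the fact that the leading singular subspace fits the data at least as well as two competitors: the subspace fitted without one population principal component, and the span of the leading population principal components.

Section \ref{sec:high} treats the application to an empirical Bayes estimator, namely Propositions 3.1--3.4 of Tsukuma (2016).
There the ordinary Wishart density, restricted to a line, takes the place of the Stein--Haff identity.
Section \ref{sec:remarks} comments on related work and on the role of normality.

\section{Unified dominance by a maximum principle}\label{sec:unified}

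\subsection{Preliminaries}

Denote the rows of $Z$ by $z_1^t,\ldots,z_r^t$.
For a nonrandom orthogonal matrix $\Gamma$ of order $r$, we may replace $(B,Z)$ by $(B\Gamma,\Gamma^tZ)$.
This changes neither $X$, nor $\Sigma$, nor $Z^tZ$, nor the law of $Z$.
We call it \emph{rotating $Z$}.

Let the columns of $V=(v_1,\ldots,v_q)$ be an orthonormal basis of the row space of $X$, which is also the row space of $Z$.
For $D=\diag(d_1,\ldots,d_q)$ with positive constants $d_i$, put
\[
\delta(V,D)=XVDV^tX^t .
\]
Since $B^t\Sigma^+B=I_r$, the nonzero eigenvalues of $\Sigma^+\delta(V,D)$ are the eigenvalues of $DV^tZ^tZV$.
Moreover $\det(V^tZ^tZV)=\pi(Z^tZ)$.
Hence
\begin{equation}\label{eqn:risk}
R_q(\delta(V,D),\Sigma)=\sum_{i=1}^q\big\{d_i\,E\|Zv_i\|^2-\log d_i\big\}-\kappa,
\end{equation}
where $\kappa=q+E[\log\pi(Z^tZ)]$.
The constant $\kappa$ is finite, because $\pi(Z^tZ)$ is the Gram determinant of $q$ independent standard normal vectors in $\mathbb{R}^m$ and so is a product of chi-square variables.

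We use two standard facts.
The first is Ky Fan's maximum principle (Fan, 1949).
Let $M$ be symmetric, with eigenvalues $\mu_1\geq\cdots\geq\mu_n$ and orthonormal eigenvectors $u_1,\ldots,u_n$, and suppose that $\mu_k>\mu_{k+1}$.
Then the projection onto the span of $u_1,\ldots,u_k$ is the unique maximizer of $\tr MQ$ over orthogonal projections $Q$ of rank $k$.
Indeed, $\tr MQ=\sum_i\mu_i\|Qu_i\|^2$, and the weights $\|Qu_i\|^2$ lie in $[0,1]$ and sum to $k$.

The second fact is already needed to define $\delta^{ST}$.
For a nonrandom positive semi-definite $\Lambda$ of rank $s$, the matrix $Z^t\Lambda Z$ almost surely has $\min(n,s)$ positive eigenvalues, all distinct (Okamoto, 1973).

\subsection{Constant multiple and James and Stein type estimators}

Let $V$ come from Gram--Schmidt orthonormalization of the first $q$ rows of $X$.
Then $XV$ is the Cholesky factor $T$, and $\delta(V,D)=TDT^t$.
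Tsukuma (2016) takes these rows to be linearly independent.
If they are not, we skip each row that depends on its predecessors.
Almost surely this selects the same $q$ indices as the corresponding procedure on the rows of $B$, and the proof below is unchanged.

\begin{prp}\label{prp:js}
Under the loss {\rm(\ref{eqn:loss})}, $\delta^{JS}$ is the unique best estimator of the form $TDT^t$, and $\delta^{BC}$ is the unique best estimator of the form $aS$.
If $q\geq2$, then $R_q(\delta^{JS},\Sigma)<R_q(\delta^{BC},\Sigma)$ for every $\Sigma$.
\end{prp}

\begin{proof}
Rotate $Z$ so that the $q$ selected rows of $B$ form a lower triangular $q\times r$ matrix with positive diagonal.
Then $v_1,\ldots,v_q$ is also the Gram--Schmidt basis of $z_1,\ldots,z_q$.
Thus $(z_j^tv_i)^2$ is zero for $j<i$, is $\chi^2_{n-i+1}$ for $j=i$, and is $\chi^2_1$ for $j>i$.
It follows that $E\|Zv_i\|^2=(n-i+1)+(r-i)=e_i$, and
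\begin{equation}\label{eqn:riskT}
R_q(TDT^t,\Sigma)=\sum_{i=1}^q(e_id_i-\log d_i)-\kappa .
\end{equation}
The unique minimum is at $d_i=1/e_i$.
The estimator $aS$ corresponds to $D=aI_q$, and since $\sum_ie_i=qm$, the best $a$ is $1/m$.
Finally, $D^{JS}\neq I_q/m$ when $q\geq2$.
\end{proof}

\subsection{The orthogonally invariant estimator}

Now take $V$ from the singular value decomposition $X=HL^{1/2}V^t$, so that $\delta(V,D)=HLDH^t$.
We do not compute the individual expectations in (\ref{eqn:risk}).
A bound on their partial sums is enough.

\begin{lem}\label{lem:key}
For $1\leq k<q$,
\[
\sum_{i=1}^kE\|Zv_i\|^2>kn+(r-k)k=\sum_{i=1}^ke_i .
\]
\end{lem}

\begin{proof}
Rotate $Z$ so that $B^tB=\diag(\sigma_1,\ldots,\sigma_r)$ with $\sigma_1\geq\cdots\geq\sigma_r>0$.
Then $X^tX=\sum_j\sigma_jz_jz_j^t$.
By the maximum principle, $P=\sum_{i\leq k}v_iv_i^t$ is the unique maximizer of
\[
F(Q)=\sum_{j=1}^r\sigma_j\|Qz_j\|^2
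\]
over orthogonal projections of rank $k$.
Put $w_j=E\|Pz_j\|^2$.
The sum to be bounded equals $\sum_{j=1}^rw_j$, and clearly $w_j\leq n$.

First, let $F_j$ be $F$ with its $j$-th term deleted, and let $P_j$ maximize $F_j$.
Adding $F(P)\geq F(P_j)$ and $F_j(P_j)\geq F_j(P)$ gives $\|Pz_j\|^2\geq\|P_jz_j\|^2$.
Since $P_j$ has rank $k$ and is independent of $z_j$, we obtain
\begin{equation}\label{eqn:first}
k\leq w_j\leq n\qquad(j=1,\ldots,r).
\end{equation}

Second, let $P_0$ project onto the span of $z_1,\ldots,z_k$.
Then $P_0\neq P$ almost surely, because this span is not invariant under $X^tX$.
Indeed, given $z_1,\ldots,z_k$ and all the $P_0z_j$, the vector
\[
(I_n-P_0)X^tXz_1=\sum_{j>k}\sigma_j(z_j^tz_1)(I_n-P_0)z_j
\]
is nondegenerate normal in a space of dimension $n-k>0$.
Therefore $E[F(P)]>E[F(P_0)]$, that is,
\begin{equation}\label{eqn:second}
\sum_{j=1}^r\sigma_jw_j>n\sum_{j\leq k}\sigma_j+k\sum_{j>k}\sigma_j .
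\end{equation}

By (\ref{eqn:first}), (\ref{eqn:second}) and the ordering of the $\sigma_j$,
\[
\sigma_k\sum_{j>k}(w_j-k)\geq\sum_{j>k}\sigma_j(w_j-k)>\sum_{j\leq k}\sigma_j(n-w_j)\geq\sigma_k\sum_{j\leq k}(n-w_j).
\]
Division by $\sigma_k$ yields $\sum_jw_j>kn+(r-k)k$.
\end{proof}

\begin{prp}\label{prp:st}
If $q\geq2$, then $R_q(\delta^{ST},\Sigma)<R_q(\delta^{JS},\Sigma)$ for every $\Sigma$.
\end{prp}

\begin{proof}
Let $g_k=\sum_{i\leq k}(E\|Zv_i\|^2-e_i)$.
Lemma \ref{lem:key} gives $g_k>0$ for $1\leq k<q$, while $g_0=0$ and $g_q=E[\tr Z^tZ]-qm=0$.
By (\ref{eqn:risk}), (\ref{eqn:riskT}) and $e_1>\cdots>e_q>0$,
\[
R_q(\delta^{ST},\Sigma)-R_q(\delta^{JS},\Sigma)
=\sum_{i=1}^q\frac{g_i-g_{i-1}}{e_i}
=\sum_{k=1}^{q-1}\Big(\frac1{e_k}-\frac1{e_{k+1}}\Big)g_k<0 .\qedhere
\]
\end{proof}

This completes the proof of (\ref{eqn:main}).

\section{Application to a high-dimensional covariance matrix}\label{sec:high}

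\subsection{The empirical Bayes estimator and its modifications}

For a measurable function $b=b(S)$ with values in $(0,q)$, let $\lah>0$ be the root of
\begin{equation}\label{eqn:la}
\sum_{i=1}^q\frac{\lah}{\ell_i+\lah}=b .
\end{equation}
Put $N=I_p-HH^t$ if $r>n$, and $N=0$ otherwise.
The estimators of Tsukuma (2016, Section 3) can be written as
\begin{align*}
\delta^{EB}&=(S+\lah HH^t)/m+\lah N/m, & \delta^{SH}&=\delta^{BC}+\lah N/m,\\
\delta^{mJS}&=\delta^{JS}+\lah N/m, & \delta^{mST}&=\delta^{ST}+\lah N/m .
\end{align*}
They are judged by the loss $L_r$.
When $p=r>n$, this is the usual Stein loss and $\delta^{EB}=(S+\lah I_p)/p$.

Each of the four has the form $\delta=HGH^t+\lah N/m$ with $G$ positive definite.
Such a $\delta$ maps the range of $\Sigma$ into itself, and its determinant on that range is $(\lah/m)^{r-q}\det G$.
Hence
\begin{equation}\label{eqn:lossG}
L_r(\delta,\Sigma)=\tr\Sigma^+HGH^t-\log\det G+\rho,
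\end{equation}
where
\[
\rho=(\lah/m)\tr\Sigma^+N-(r-q)\log(\lah/m)+\log\pi(\Sigma)-r
\]
does not involve $G$.

Call a function $h(S)$ \emph{shift-increasing} if $h(S+tHH^t)$ is nondecreasing in $t>-\ell_q$, and define \emph{shift-decreasing} analogously.
For differentiable $b$, these are Tsukuma's conditions $\sum_i\partial b/\partial\ell_i\geq0$ and $\sum_i\partial b/\partial\ell_i\leq0$, respectively.
Write $A=\tr\Sigma^+HH^t$, so that $0<A\leq\tr\Sigma^+$.

\begin{lem}\label{lem:shift}
If $m>q+1$ and $h\geq0$ is measurable and shift-increasing, then
\[
(m-q-1)E[h\tr S^+]\leq E[hA].
\]
\end{lem}

\begin{proof}
Working in an orthonormal basis of the range of $\Sigma$, we may assume that $p=r$.
Let $(U,W)=(I_r,S)$ if $r\leq n$, and let $W=X^tX$ and $U=XW^{-1/2}$ if $r>n$.
In both cases $S=UWU^t$, $U^tU=I_q$ and $UU^t=HH^t$.

If $\Sigma=I_r$, then $W$ has the ordinary Wishart distribution $\mathcal{W}_q(m,I_q)$ and is independent of $U$.
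For $r>n$, independence holds because left rotations of $X$ fix $W$ and rotate $U$, so that $U$ is uniform given $W$.
Passing to a general $\Sigma$ multiplies the density of $X$ by a constant times $\exp\{-\frac12\tr(\Sigma^{-1}-I_r)S\}$.
Given $U$, the density of $W$ on the positive definite matrices is therefore proportional to
\[
(\det W)^{(m-q-1)/2}\exp\{-\tfrac12\tr U^t\Sigma^{-1}UW\}.
\]

Condition further on the traceless part of $W$, which is a linear function of $W$.
Then $W$ moves along a line parallel to $I_q$, while $A$ and the gaps $\gamma_i=\ell_i-\ell_q$ stay fixed.
The coordinate $t=\ell_q$ has density
\begin{equation}\label{eqn:f}
f(t)\propto e^{-At/2}\prod_{i=1}^q(\gamma_i+t)^{(m-q-1)/2},\qquad t>0 .
\end{equation}
The function $\psi=2f'/f=(m-q-1)\tr S^+-A$ decreases in $t$ from $+\infty$ to $-A$.
Its conditional mean is zero, since $f$ vanishes at $0$ and at $\infty$.
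If $t_0$ is the zero of $\psi$, then $h(t)\psi(t)\leq h(t_0)\psi(t)$ for all $t$.
Integration against $f$ gives the assertion conditionally, and hence unconditionally.
\end{proof}

Suppose that $m>q+1$ and $0<C_0\leq b\leq C<q$ for constants $C_0$ and $C$.
Then $\delta^{EB}$ and $\delta^{SH}$ have finite risks.
To see this, note that (\ref{eqn:la}) gives
\[
C_0\ell_q/(q-C_0)\leq\lah\leq C\ell_1/(q-C).
\]
We have $E[\ell_1]<\infty$, and Lemma \ref{lem:shift} with $h=1$ gives $E[1/\ell_q]<\infty$.
So every term of (\ref{eqn:lossG}) is integrable.
With $x_i=\lah/\ell_i$, it follows that
\begin{equation}\label{eqn:diff}
R_r(\delta^{SH},\Sigma)-R_r(\delta^{EB},\Sigma)=E\Big[\sum_{i=1}^q\log(1+x_i)-\frac{\lah A}{m}\Big].
\end{equation}

\subsection{Dominance results}

The rational bounds on the logarithm used below, and the bounds on $\sum_ix_i$, are those of Tsukuma (2016).

\begin{prp}\label{prp:sh}
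Let $3m-4q-4>0$ and $c_0=6(q+1)/(3m-4q-4)$.
Suppose that $b$ is shift-increasing and that $c_0q/(1+c_0)\leq b\leq C<q$ for a constant $C$.
Then, for every $\Sigma$,
\[
R_r(\delta^{mST},\Sigma)\leq R_r(\delta^{mJS},\Sigma)\leq R_r(\delta^{SH},\Sigma)<R_r(\delta^{EB},\Sigma),
\]
and all the inequalities are strict if $q\geq2$.
\end{prp}

\begin{proof}
Since $\pi(\Sigma^+HGH^t)=\det G\,\det(H^t\Sigma^+H)$, the loss $L_q(HGH^t,\Sigma)$ depends on $G$ exactly as (\ref{eqn:lossG}) does.
The loss differences among $\delta^{mST}$, $\delta^{mJS}$ and $\delta^{SH}$ thus equal those among $\delta^{ST}$, $\delta^{JS}$ and $\delta^{BC}$.
Section \ref{sec:unified} now gives the first two inequalities.

For the third, let $\bar x$ be the mean of the $x_i$.
Concavity and (\ref{eqn:la}) give $\bar x/(1+\bar x)\geq b/q$, so $\bar x\geq c_0$.
For $x>0$ we have $x(6+x)/(6+4x)>\log(1+x)$, because the difference vanishes at $0$ and has derivative $x^3/\{(1+x)(3+2x)^2\}$.
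As $(6+x)/(6+4x)$ is decreasing,
\[
\sum_{i=1}^q\log(1+x_i)\leq q\log(1+\bar x)<\frac{6+c_0}{6+4c_0}\,q\bar x=\frac{m-q-1}{m}\,\lah\tr S^+ .
\]
Raising all the $\ell_i$ by the same amount lowers the left side of (\ref{eqn:la}) at a fixed $\lah$ and does not lower $b$.
Hence $\lah$ is shift-increasing, and Lemma \ref{lem:shift} with $h=\lah$ shows that (\ref{eqn:diff}) is negative.
\end{proof}

For small $b$, the same reasoning reverses the last comparison.

\begin{prp}
Let $q\geq2$, $m>q+1$ and $c_*=2(q-1)/(m-q+1)$.
Suppose that $b$ is shift-decreasing and that $0<C_0\leq b\leq c_*/(1+c_*)$ for a constant $C_0$.
Then $R_r(\delta^{EB},\Sigma)<R_r(\delta^{SH},\Sigma)$ for every $\Sigma$.
\end{prp}

\begin{proof}
Put $x=\sum_ix_i=\lah\tr S^+$.
By (\ref{eqn:la}), $x/(1+x)\leq b$, so $x\leq c_*$ and
\[
\sum_{i=1}^q\log(1+x_i)\geq\log(1+x)>\frac{2x}{2+x}\geq\frac{m-q+1}{m}\,x .
\]
Condition as in (\ref{eqn:f}).
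The ratio $y=\lah/t$ solves $\sum_iy/(\gamma_i/t+1+y)=b$, so it is nonincreasing in $t$.
The function $tf(t)$ vanishes at $0$ and at $\infty$, and its derivative changes sign once, from positive to negative, say at $t_1$.
Therefore
\[
\int_0^\infty\lah\,(\psi+2/t)f\,dt=2\int_0^\infty\{y(t)-y(t_1)\}(tf)'\,dt\geq0 .
\]
Since $1/t\leq\tr S^+$, this gives $E[\lah A]\leq(m-q+1)E[x]$.
Hence (\ref{eqn:diff}) is positive.
\end{proof}

\section{Some remarks}\label{sec:remarks}

The estimators and dominance statements above are due to the authors named in the Introduction, and Proposition \ref{prp:js} is the calculation of James and Stein (1961) and Tsukuma (2016) in a shorter notation.
The devices in the proof of Lemma \ref{lem:key} are individually familiar.
Variational comparison is the classical way to show that extreme sample eigenvalues are biased; see van der Vaart (1961).
The deletion step is the usual comparison of an in-sample fit with a leave-one-out fit, and the threshold $\sigma_k$ is used as in the Neyman--Pearson lemma.
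We are not aware of an earlier proof of (\ref{eqn:main}) by these means.
Lemma \ref{lem:shift} is a one-dimensional relative of the eigenvalue integration in Sheena (1995), and its last step is Chebyshev's association inequality.

For $\Sigma=I_p$, Lemma \ref{lem:key} says that the best rank-$k$ approximation of a pure noise matrix has more than $k(n+p-k)$ effective degrees of freedom.
Mukherjee et al.\ (2015) obtained this lower bound, for an arbitrary mean matrix, by differentiating the singular value decomposition.
Hansen (2017) supplied the justification of the integration by parts.

Normality plays little part in Lemma \ref{lem:key}.
Suppose that $B$ has orthogonal columns, and that the $z_j$ are independent, have Lebesgue densities and satisfy $E[z_jz_j^t]=I_n$.
Then the rotation reduces to a relabelling, and the almost sure statements persist by absolute continuity.
The lemma therefore still holds, and for $q\geq2$ the calculation in Proposition \ref{prp:st} gives
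\[
E\big[L_q(\delta^{ST},\Sigma)-L_q(\delta^{BC},\Sigma)\big]<\sum_{i=1}^q\log(e_i/m)<0 .
\]
We make no such claim for the comparison with $\delta^{JS}$, since (\ref{eqn:riskT}) uses the rotation invariance of $Z$.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=2pt\parsep=0pt}
\item Dey, D.K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. {\it Ann. Statist.} {\bf 13}, 1581--1591.
\item Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. {\it Proc. Nat. Acad. Sci. U.S.A.} {\bf 35}, 652--655.
\item Haddouche, A.M. and Lu, W. (2022). A unified approach for covariance matrix estimation under Stein loss. {\it C. R. Math.} {\bf 360}, 1093--1098.
\item Haff, L.R. (1979). An identity for the Wishart distribution with applications. {\it J. Multivariate Anal.} {\bf 9}, 531--544.
\item Hansen, N.R. (2017). A comment on Stein's unbiased risk estimate for reduced rank estimators. arXiv:1708.09657.
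\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 361--379.
\item Kubokawa, T. and Srivastava, M.S. (2008). Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data. {\it J. Multivariate Anal.} {\bf 99}, 1906--1928.
\item Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. {\it Biometrika} {\bf 102}, 457--477.
\item Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample. {\it Ann. Statist.} {\bf 1}, 763--765.
\item Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. {\it J. Japan Statist. Soc.} {\bf 25}, 35--48.
\item Stein, C. (1977). Lectures on the theory of estimation of many parameters (in Russian). English version: {\it J. Soviet Math.} {\bf 34} (1986), 1373--1403.
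\item Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. {\it Tsukuba J. Math.} {\bf 8}, 367--376.
\item Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. {\it J. Multivariate Anal.} {\bf 148}, 1--17. arXiv:1506.00748.
\item van der Vaart, H.R. (1961). On certain characteristics of the distribution of the latent roots of a symmetric random matrix under general conditions. {\it Ann. Math. Statist.} {\bf 32}, 864--873.
\end{list}

\end{document}
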